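\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\imp}{\operatorname{imp}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\score}{\widehat{\Delta\mu}}

\begin{document}
\title{An Uplift Forest Is Provably Consistent\\ up to the Optimal Number of Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Experiments that are run to personalize a decision often record far more features than the decision depends on. The consistency theorem of Zhao, Fang and Simchi-Levi for their uplift forest, UCTS, does not cover this situation. It keeps the dimension fixed and makes no use of the splitting criterion. We prove that the unmodified algorithm is $L^2$ consistent with $d$ features and $n$ samples whenever $\ln d=o(n)$. We assume that a fixed number of features are relevant, that the others are independent noise, that a constant fraction of the features is examined at a node, and that the model satisfies a condition which holds for generic continuous response functions. No algorithm is consistent for all such models in a larger range of $d$. The result holds although the population criterion can vanish for every admissible split, because overfitted splits on noise features make the relevant features visible. Without the condition on the model, we prove consistency for $d=o(\ln(n/k))$, where $k$ is the node size, and show that this order cannot be improved for UCTS. In fixed dimension, this removes the uniformity, Lipschitz and logarithmic node size assumptions of the original theorem.
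\end{abstract}

\section{Introduction}\label{sec:intro}

A retailer that can send each customer one of several coupons would like to send the one that earns the most. To learn which one that is, it assigns coupons at random for a while, and stores each outcome together with everything it knows about the customer. Turning such records into an assignment rule is the task of \textbf{Uplift Modeling}. The list of recorded features is usually long, and most of them have no bearing on the outcome. A useful guarantee should therefore say how many such features an algorithm can tolerate.

Many uplift algorithms are based on trees, see for example \cite{RJ}. Contextual Treatment Selection \cite{CTS} scores a split by the expected response that is gained when the two children may receive different treatments. The work closest to ours is that of Zhao, Fang and Simchi-Levi \cite{UCTS}. Their Unbiased Contextual Treatment Selection (UCTS) combines this score with sample splitting, as in \cite{AI}, and with balanced splits and an occasional randomly chosen coordinate, as in \cite{Mei,WA}. They prove $L^2$ consistency in fixed dimension for uniform features, bounded responses, Lipschitz response functions, and a node size $k$ with $k/n\to0$ and $k/\ln n\to\infty$. Their argument relies on the random coordinate to shrink the leaves. In their 50-dimensional experiment, a given feature is chosen in this way at one node in a thousand, so the argument does not explain the good performance observed there.

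The fixed-dimensional theory has since advanced. Bladt and Lemvig \cite{BL} prove weak, strong and uniform consistency of sample-splitting forests when the feature density is bounded above and below. Bettinger, Portier and Saumard \cite{BPS} show that random splits need not produce well-shaped leaves, and Bettinger and Portier \cite{BP} obtain minimax rates by constraining the shape. These results also rest on shrinking a leaf in every direction, which is impossible once $d$ exceeds the depth of the tree.

High-dimensional guarantees for greedy trees are known for other criteria, chiefly the variance criterion of CART. They assume binary features with submodularity \cite{SZ}, sufficient impurity decrease \cite{Chi}, or additivity, for which Klusowski and Tian \cite{KT} allow subexponentially many features. Tan, Klusowski and Balasubramanian \cite{TKB} nearly characterize the sparse functions of binary features that CART can learn. In all of this work a relevant feature is found because its population score is positive. Policy trees fitted by exhaustive search \cite{ZAW} need no such property, but their cost grows exponentially with the depth.

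The score of UCTS lacks this property even in linear models. It is zero unless the split changes the best treatment in a child. Misclassification error has the same defect, which is the classical reason for not using it to grow trees \cite{CART,KM}. One would thus expect UCTS to fail in high dimension.

We show that it generically does not fail. Our main result, Theorem~\ref{thm:main}, requires of the node size only that $k\to\infty$ and $k/n\to0$. It gives consistency for every sparse model if $d=o(\ln(n/k))$, and for every \emph{trap-free} sparse model if $\ln d=o(n)$ and a constant fraction of the features is examined at a node. Generic continuous response functions are trap-free. Theorem~\ref{thm:sharp} shows that both orders are sharp.

The proof of the second statement follows the error of the empirical score. A split on a noise feature is chosen because it overfits, and we determine the direction of this overfitting. In one of the two children it raises the score of the relevant features above that of every noise feature. This differs from the regularizing effect of noise features studied in \cite{MZ}. We know of no earlier high-dimensional consistency theorem for trees that greedily maximize the expected response.

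After fixing notation, we recall UCTS in Section~\ref{sec:alg} and illustrate the difficulty in Section~\ref{sec:ex}. Section~\ref{sec:theory} states the results, and Section~\ref{sec:con} discusses their limits. All proofs are in Section~\ref{sec:app}.

\subsection{Notations}
We keep close to the notation of \cite{UCTS}. The training data are $n$ independent copies of $(\X,T,Y)$.
\begin{itemize}
\item The feature vector $\X\in\mathbb{R}^d$ consists of $d_0$ \emph{relevant} features $\Z$ and $d-d_0$ \emph{noise} features $\W$. The algorithm is not told which are which. The dimension $d$ and the positions of the relevant features may depend on $n$.
\item The treatment $T$ takes the value $t\in\{1,\dots,K\}$ with probability $p_t$, where $K\geq2$ and $p_{\min}=\min_tp_t>0$.
\item The response is $Y$, and $\mu_t(\mathbf z)=\E[Y\mid\Z=\mathbf z,T=t]$. An \emph{optimal rule} is a measurable function $h^*$ with $h^*(\mathbf z)\in\arg\max_t\mu_t(\mathbf z)$.
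\item A \emph{box} is a product of intervals. For a box $\phi$ we write $|\phi|=\PP\{\X\in\phi\}$, $\I_\phi=\I\{\X\in\phi\}$ and $\mu_t(\phi)=\E[\mu_t(\Z)\mid\X\in\phi]$. Every box has the form $\{\Z\in C,\W\in C'\}$. We call $C$ its \emph{relevant part}, and we identify $C$ with the box $\{\Z\in C\}$.
\end{itemize}

\section{Algorithm}\label{sec:alg}

This section restates Algorithm~1 of \cite{UCTS}. We write $\rho,\pi,\alpha,k,B$ for its parameters $\mathtt{rho}$, $\mathtt{pi}$, $\mathtt{alpha}$, $\mathtt{min\_split}$ and $\mathtt{ntree}$.

\subsection{Splitting Criteria}
A split $s$ divides a node $\phi$ into $\phi_l=\phi\cap\{x_j\leq c\}$ and $\phi_r=\phi\cap\{x_j>c\}$. With $q=|\phi_l|/|\phi|$, its population score is
\[
\Delta\mu(s)=q\max_t\mu_t(\phi_l)+(1-q)\max_t\mu_t(\phi_r)-\max_t\mu_t(\phi).
\]
The algorithm uses the empirical score
\[
\score(s)=\hat q\max_t\hat y_t(\phi_l)+(1-\hat q)\max_t\hat y_t(\phi_r)-\max_t\hat y_t(\phi),
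\]
where $\hat q$ is the fraction of the examples in $\phi$, of all treatments, that go left. At the root, $\hat y_t$ is the mean response under treatment $t$. If a child $\phi'$ of $\phi$ holds $N$ examples of treatment $t$, with mean response $\bar y_t(\phi')$, then
\[
\hat y_t(\phi')=\frac{N\bar y_t(\phi')+\mathtt{n\_reg}\cdot\hat y_t(\phi)}{N+\mathtt{n\_reg}}\quad\text{if }N\geq k,\qquad \hat y_t(\phi')=\hat y_t(\phi)\quad\text{otherwise.}
\]
A split is \emph{$\alpha$-regular} if $\alpha\leq\hat q\leq1-\alpha$.

At each node a set of coordinates is drawn uniformly at random. With probability $\pi$ it is a single coordinate. Otherwise it has $\mathtt{mtry}$ elements, and we call the draw \emph{wide}. Among the $\alpha$-regular splits on the drawn coordinates, one with the largest empirical score is performed. Unless stated otherwise, ties may be broken in any way, and the threshold may be placed anywhere between the two neighboring examples.

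\subsection{Termination Rules and Leaf Response Estimation}
A node becomes a leaf when it holds fewer than $k$ examples of every treatment.

The tree is grown on an approximation set $\mathcal S^A$ of size $m=\mathrm{round}(\rho n)$. If the training data contain $n_t$ examples of treatment $t$, then $m_t$ of them are put in $\mathcal S^A$ at random, where $m_t$ is a rounding of $\rho n_t$ with $|m_t-\rho n_t|\leq2$. The remaining examples form the estimation set $\mathcal S^E$. In each node the tree predicts the mean response of the examples of $\mathcal S^E$ with treatment $t$. If there are none, it uses the prediction of the parent, or $0$ at the root.

\subsection{Forest}
The forest consists of $B$ independently randomized trees. Their average prediction is $\mu_n(\mathbf x,t)$, and the output is a rule $h_n(\mathbf x)\in\arg\max_t\mu_n(\mathbf x,t)$.

\section{Examples}\label{sec:ex}

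\subsection{Two Models with the Same Population Scores}\label{subsec:AB}
Take two equally likely treatments and one relevant feature $Z\sim\mathrm U[0,1]$. With an independent error $\epsilon\sim\mathrm U[-\alpha/16,\alpha/16]$, define
\[
\begin{array}{lll}
\text{Model A:}& Y=\epsilon\ \text{ if }T=1,& Y=Z-1+\alpha/4\ \text{ if }T=2,\\[2pt]
\text{Model B:}& Y=Z+\epsilon\ \text{ if }T=1,\quad& Y=2Z-1+\alpha/4\ \text{ if }T=2.
\end{array}
\]
In both models, treatment 2 is better exactly when $Z>1-\alpha/4$. The models differ by a term common to the two treatments, which cancels in $\Delta\mu$. Hence every split of every node has the same population score in both. Until $Z$ has been split, this score is zero for all splits with $\alpha\leq q\leq1-\alpha$, since treatment 1 remains better on average in both children.

Nevertheless UCTS behaves very differently on them. Take $k=\lceil\sqrt n\rceil$ and $\mathtt{mtry}=\lceil d/2\rceil$. Our theorems show that it is inconsistent on Model~A already for $d=\lceil\ln^2n\rceil$, and consistent on Model~B whenever $\ln d=o(n)$.

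\subsection{What the Empirical Score Measures}
Suppose that one treatment $t$ attains all three maxima in $\score(s)$, and ignore $\mathtt{n\_reg}$. Let $\hat q_t$ be the fraction of the examples of treatment $t$ that go left. The score is then
\begin{equation}\label{eq:id}
\hat q\,\bar y_t(\phi_l)+(1-\hat q)\,\bar y_t(\phi_r)-\bar y_t(\phi)=(\hat q-\hat q_t)\,\big(\bar y_t(\phi_l)-\bar y_t(\phi_r)\big).
\end{equation}
This is the correction that post-stratification on the split would make to $\bar y_t(\phi)$.

The following picture is informal, and Appendix~\ref{pf:path} makes it rigorous. Let $\lambda=\sqrt{2\ln d/m}$. For the best noise split, both factors in \eqref{eq:id} are of order $\lambda$. After that split, the mean response of treatment $t$ is too low by order $\lambda$ in one child. Part of this deficit arises because the examples of treatment $t$ in that child have unfavorable values of $\Z$, and post-stratifying on $\Z$ corrects that part. A relevant split of this child therefore has a positive score of order $\lambda$, while all noise splits score $O(\lambda^2)$. This requires $\mu_t$ to vary within the node, as $\mu_1$ does in Model~B but not in Model~A.

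\section{Consistency Analysis}\label{sec:theory}

We first reduce the consistency of the forest to a property of the partition of one tree. We then establish this property in two ways, through the random coordinate and through the score. The following assumptions are in force throughout.
\begin{itemize}
\item The law of $(\Z,T,Y)$, called the \emph{model}, does not depend on $n$. The treatment is independent of $\Z$, the response satisfies $|Y|\leq\mathrm C_Y$, and no coordinate of $\Z$ has an atom. We assume neither a density for $\Z$ nor continuity of $\mu_t$.
\item The vector $\W$ is uniform on $[0,1]^{d-d_0}$ and independent of $(\Z,T,Y)$. The case $d=d_0$ is allowed.
\item The parameters $\rho,\pi\in(0,1)$, $\alpha\in(0,1/2)$ and $\mathtt{n\_reg}\geq0$ are fixed, while $k\to\infty$ and $k/n\to0$. The parameters $B$ and $\mathtt{mtry}$ may depend on $n$.
\end{itemize}

\subsection{Consistency of Uplift Algorithms}

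\begin{definition}[\cite{UCTS}]
An algorithm with output $h_n$ is \emph{$L^2$ consistent} if $\E\{\max_t\mu_t(\Z)-\mu_{h_n(\X)}(\Z)\}^2\to0$. The expectation is over the training data, the randomization and an independent test point $\X$.
\end{definition}

Fix an optimal rule $h^*$. Define the \emph{impurity} of a box $\phi$ and of a finite family $\Lambda$ of disjoint boxes by
\[
\imp(\phi)=\min_t\PP\{\X\in\phi,\ h^*(\Z)\neq t\},\qquad \imp(\Lambda)=\sum_{\phi\in\Lambda}\imp(\phi).
\]
Refining a partition cannot increase its impurity. Let $\Lambda_n$ be the set of leaves of one UCTS tree.

\begin{lemma}\label{lem:forest}
If $\E\imp(\Lambda_n)\to0$ for some optimal rule, then UCTS is $L^2$ consistent.
\end{lemma}
\begin{proof}Appendix~\ref{pf:forest}.\end{proof}

Unlike Lemma~1 of \cite{UCTS}, this does not require the forest to estimate the functions $\mu_t$ consistently.

\subsection{Recursive Partitioning}

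With few features, the random coordinate is enough.

\begin{lemma}\label{lem:low}
If $d=o(\ln(n/k))$, then $\E\imp(\Lambda_n)\to0$ for every optimal rule.
\end{lemma}
\begin{proof}Appendix~\ref{pf:low}.\end{proof}

With many features, we need to describe the nodes at which the score carries no information. For a split $s$, put $D_t(s)=\mu_t(\phi_l)-\mu_t(\phi_r)$. Call $s$ \emph{$\delta$-balanced} if $\alpha+\delta\leq q\leq1-\alpha-\delta$.

\begin{definition}\label{def:blind}
Let $\delta>0$. A box $C\subset\mathbb R^{d_0}$ of positive probability is
\begin{itemize}
\item \emph{$\delta$-rewarding} if it has a $\delta$-balanced split with $\Delta\mu(s)\geq\delta$;
\item \emph{$\delta$-prognostic} if some treatment $t$, the \emph{leader}, satisfies $\mu_t(C)\geq\mu_{t'}(C)+\delta$ for all $t'\neq t$, and $C$ has a $\delta$-balanced split with $|D_t(s)|\geq\delta$;
\item \emph{$\delta$-blind} if it is neither.
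\end{itemize}
A node has one of these properties if its relevant part does.
\end{definition}

\begin{definition}\label{def:trap}
Let $\omega(\delta)$ be the supremum of $\imp(\Lambda)$ over finite families $\Lambda$ of disjoint $\delta$-blind boxes in $\mathbb R^{d_0}$. A model is \emph{trap-free} if, for some optimal rule, $\omega(\delta)\to0$ as $\delta\to0$.
\end{definition}

This condition plays the role that sufficient impurity decrease \cite{Chi} plays for CART. The difference is that it admits boxes on which all balanced splits have population score zero, such as the root of Model~B.

To give examples, call a continuous function on $[0,1]^{d_0}$ \emph{active} in coordinate $j$ if the following holds. On every closed box whose $j$th side has positive length, the average of the function over the other sides, which may be single points, is not constant in $z_j$. A function that is strictly increasing or strictly decreasing in $z_j$ is active in $j$. So is an additive function whose $j$th component is not constant on any interval. We call the differences $\mu_t-\mu_{t'}$, $t\neq t'$, \emph{contrasts}.

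\begin{lemma}\label{lem:generic}
Let $\Z\sim\mathrm U[0,1]^{d_0}$ and let all $\mu_t$ be continuous. The model is trap-free if
\begin{itemize}
\item[(i)] each contrast is nonzero almost everywhere, and is active in every coordinate on which it depends; and
\item[(ii)] each $\mu_t$ is active in every coordinate on which some contrast depends.
\end{itemize}
These conditions are generic: the tuples $(\mu_1,\dots,\mu_K)$ that satisfy them contain a dense $G_\delta$ set in the space of continuous tuples with the supremum norm.
\end{lemma}
\begin{proof}Appendix~\ref{pf:generic}.\end{proof}

\subsection{Splits on Noise Features}\label{subsec:noise}

In this subsection $d\to\infty$, $\ln d=o(n)$, and $\mathcal S^A$ is replaced by $m$ independent examples. Section~\ref{sec:app} explains why the replacement is harmless. For functions of $(\X,T,Y)$, let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the $L^2$ norm and inner product, and let $P_mf$ be the sample mean. Put
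\[
\lambda=\sqrt{2\ln d/m},\qquad Gf=(P_mf-\E f)/\lambda .
\]
Note that $\lambda\to0$ and $1/m=o(\lambda^2)$.

For an integer $R$ and a set $J$ of noise coordinates, let $\F_R(J)$ consist of all sums of at most $R$ terms $c\,\I_\phi\,\I\{T=t\}\,Y^a$. Here $|c|\leq R$, $a\in\{0,1\}$, and the box $\phi$ restricts no noise coordinate outside $J$.

The next two lemmas say that each adaptively chosen noise coordinate can add one unit to the squared norm of $G$, and that one of the offered coordinates does. They are analogues of the two halves of Strassen's functional law of the iterated logarithm \cite{Str}, with $\ln d$ in place of $\ln\ln m$. Our argument needs their constants to match.

\begin{lemma}\label{lem:upper}
Fix $R$ and $\varepsilon>0$, and let $J_0$ be a nonrandom set of at most $R$ noise coordinates. With probability tending to one, uniformly in $J_0$,
\[
|Gf|\leq\sqrt{|J|}\,\|f\|+\varepsilon\qquad\text{for all $J$ with $|J|\leq R$ and all }f\in\F_R(J_0\cup J).
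\]
\end{lemma}
\begin{proof}Appendix~\ref{pf:upper}.\end{proof}

For a noise coordinate $j$, let $e_j=1$ if $X_j\leq1/2$ and $e_j=-1$ otherwise.

\begin{lemma}\label{lem:lower}
Fix $R$ and $\varepsilon,\kappa>0$, and let $I$ be a nonrandom set of at least $\kappa d$ coordinates. With probability tending to one, uniformly in $I$, the following holds. For all $J$ with $|J|\leq R$ and all orthonormal $f_1,f_2\in\F_R(J)$, some noise coordinate $j\in I\setminus J$ satisfies
\[
\min\{G(e_jf_1),\,G(e_jf_2)\}\geq2^{-1/2}-\varepsilon .
\]
\end{lemma}
\begin{proof}Appendix~\ref{pf:lower}.\end{proof}

The central step is that, in any model, the tree cannot stay for long among nodes that are not blind.

\begin{lemma}\label{lem:path}
Suppose that $\kappa\leq\mathtt{mtry}/d\leq1-\kappa$ for a constant $\kappa>0$. For all $\delta,\varepsilon>0$ there is an integer $M$ such that
\[
\limsup_{n\to\infty}\PP\{\text{none of the first $M$ nodes on the path of $\X$ is $\delta$-blind}\}\leq\varepsilon .
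\]
\end{lemma}
\begin{proof}Appendix~\ref{pf:path}.\end{proof}

\subsection{Consistency of UCTS}

\begin{theorem}\label{thm:main}
Under the assumptions listed at the start of this section, UCTS is $L^2$ consistent in each of the following cases.
\begin{itemize}
\item[(a)] $d=o(\ln(n/k))$.
\item[(b)] $\ln d=o(n)$, the model is trap-free, and $\kappa\leq\mathtt{mtry}/d\leq1-\kappa$ for a constant $\kappa>0$.
\end{itemize}
If $d\to\infty$, then (b) also holds for $\pi=0$.
\end{theorem}
\begin{proof}Appendix~\ref{pf:main}.\end{proof}

For fixed $\alpha$, Theorem~1 of \cite{UCTS} is contained in the case $d=d_0$ of part (a). The ratios $\mathtt{mtry}/d=1/2$ and $1/3$ used in the experiments of \cite{UCTS} are of the kind allowed in part (b). Neither order of growth can be improved.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{itemize}
\item[(a)] Suppose that $d/\ln(n/k)\to\infty$ and $k/(\ln n\cdot\ln(nd))\to\infty$. Let thresholds be placed at midpoints and ties be broken uniformly at random. Then UCTS is not $L^2$ consistent on Model~A, whatever $B$ and $\mathtt{mtry}$ are.
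\item[(b)] Suppose that $\limsup(\ln d)/n>0$. Then there is a trap-free linear model with $d_0=1$ on which every algorithm fails to be $L^2$ consistent, for some sequence of positions of the relevant feature.
\end{itemize}
\end{theorem}
\begin{proof}Appendix~\ref{pf:sharp}.\end{proof}

Thus, with $\mathtt{mtry}$ as in Theorem~\ref{thm:main}(b), UCTS is consistent for all trap-free models if and only if $\ln d=o(n)$.

\section{Conclusion}\label{sec:con}

On generic sparse models, UCTS tolerates as many noise features as any algorithm can. In the worst case it tolerates only logarithmically many. The two cases can have identical population scores, so the difference comes from the way the score is estimated.

Our results are asymptotic and give no rate of convergence. They keep $d_0$ fixed and require independent noise features, whereas the results of \cite{KT} for CART on additive models allow arbitrary dependence. Theorem~\ref{thm:main}(b) does not cover $\mathtt{mtry}=d$ or $\mathtt{mtry}=o(d)$. Model~A shows that the trap-free condition cannot be dropped, but we do not claim that UCTS fails on every model that violates it.

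\section{Appendices}\label{sec:app}

Besides Hoeffding's inequality, we use two published inequalities for $m$ independent examples. First, boxes in $\mathbb R^p$ have VC dimension $2p$. Hence their indicators are totally bounded in $L^2$, and for a fixed bounded function $f$ \cite[Sections 2.6 and 2.14]{VW},
\begin{equation}\label{eq:vc}
\E\sup_\phi\big|P_m(f\I_\phi)-\E(f\I_\phi)\big|\leq c\,\|f\|_\infty\sqrt{p/m},
\end{equation}
where $\phi$ ranges over the boxes in $p$ given coordinates and $c$ is universal.

The second is Bousquet's inequality \cite{Bou}. Let $S=\sup_f m(P_mf-\E f)$, the supremum being over a pointwise separable class with $|f-\E f|\leq b$ and $\|f\|\leq v$. Then for $x>0$,
\begin{equation}\label{eq:bou}
\PP\Big\{S>\E S+\sqrt{2x(mv^2+2b\,\E S)}+bx/3\Big\}\leq e^{-x}.
\end{equation}

We also use some simple facts about the tree, valid for large $n$. No two examples share a feature value, so a nonterminal node has $\alpha$-regular splits on every coordinate. A node with at least $Kk$ examples is nonterminal. Every leaf holds at least $\alpha k$ examples. Therefore there are at most $m/(\alpha k)$ leaves, and the depth is at most
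\begin{equation}\label{eq:depth}
\bar M=\frac{\ln(m/(\alpha k))}{\ln(1/(1-\alpha))}=O(\ln(n/k)).
\end{equation}

Finally we remove the stratification of $\mathcal S^A$. Let $\mathcal E_n$ be events determined by $\mathcal S^A$, the randomization of the tree and the test point. We claim that
\begin{equation}\label{eq:iid}
\PP_{\mathrm{iid}}(\mathcal E_n)\to0\quad\Longrightarrow\quad\PP(\mathcal E_n)\to0,
\end{equation}
where under $\PP_{\mathrm{iid}}$ the set $\mathcal S^A$ consists of $m$ independent examples.

Given $(m_1,\dots,m_K)$, the set $\mathcal S^A$ has the same law in both schemes. Under $\PP$, each value of this vector arises from boundedly many values of the multinomial vector $(n_1,\dots,n_K)$, so it has probability $O(n^{-(K-1)/2})$. Under $\PP_{\mathrm{iid}}$, by Stirling's formula, each value within distance $x\sqrt n$ of $(mp_1,\dots,mp_K)$ has probability at least $c(x)n^{-(K-1)/2}$ with $c(x)>0$. With Chebyshev's inequality this gives $\PP(\mathcal E_n)\leq c'(x)\PP_{\mathrm{iid}}(\mathcal E_n)+O(x^{-2})$. Letting $n\to\infty$ and then $x\to\infty$ proves \eqref{eq:iid}. Since $0\leq\imp(\Lambda_n)\leq1$, it suffices to prove $\E\imp(\Lambda_n)\to0$ under $\PP_{\mathrm{iid}}$.

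\subsection{Proof of Lemma~\ref{lem:forest}}\label{pf:forest}

Let $\phi^b(\mathbf x)$ be the leaf of tree $b$ that contains $\mathbf x$, and put
\[
\mathrm{err}_t(\mathbf x)=\mu_n(\mathbf x,t)-\frac1B\sum_b\mu_t(\phi^b(\mathbf x)).
\]
Consider one tree. Condition on all treatment labels, on $\mathcal S^A$ and on the partition. The $n_t'=n_t-m_t$ estimation examples of treatment $t$ remain independent, and the number $N$ of them in a leaf $\phi$ is binomial with parameters $n_t'$ and $|\phi|$.

Given $N$, the prediction has mean squared distance at most $4\mathrm C_Y^2/(N+1)$ from $\mu_t(\phi)$, also when $N=0$. Moreover $\E[1/(N+1)]\leq1/((n_t'+1)|\phi|)$. Multiply by $|\phi|$, sum over the at most $m/(\alpha k)$ leaves, and use $\E[1/(n_t'+1)]=O(1/n)$. By Jensen's inequality over the trees,
\begin{equation}\label{eq:err}
\E\,\mathrm{err}_t(\X)^2=O(1/k).
\end{equation}

Let $r_t=\max_{t'}\mu_{t'}-\mu_t\in[0,2\mathrm C_Y]$. Let $r_t^b(\mathbf x)$ be the population mean of $r_t$ on $\phi^b(\mathbf x)$, and let $\bar r_t=B^{-1}\sum_br_t^b$. The rule $h_n$ minimizes $\bar r_t-\mathrm{err}_t$, so pointwise $\bar r_{h_n}\leq\bar r_{h^*}+2\max_t|\mathrm{err}_t|$.

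Let $\X'$, with relevant features $\Z'$, be a second point drawn from the population within $\phi^b(\X)$. Then
\[
\E\,r^b_{h^*(\Z)}(\X)=\E\,r_{h^*(\Z)}(\Z')\leq2\mathrm C_Y\PP\{h^*(\Z)\neq h^*(\Z')\}\leq4\mathrm C_Y\E\imp(\Lambda_n).
\]
Together with \eqref{eq:err}, this shows that $\E\,\bar r_{h_n(\X)}(\X)\to0$.

It remains to pass from $\bar r_t$ to $r_t$. Fix $\eta>0$. If $\bar r_t\leq\eta$, then $r_t^b\leq2\eta$ for at least half of the trees. Conditioning on the leaf gives
\[
\E\big[r_t\I\{\bar r_t\leq\eta\}\big]\leq\frac2B\sum_b\E\big[r_t\I\{r_t^b\leq2\eta\}\big]=\frac2B\sum_b\E\big[r_t^b\I\{r_t^b\leq2\eta\}\big]\leq4\eta .
\]
Hence $\E r_{h_n}\leq4K\eta+2\mathrm C_Y\E\bar r_{h_n}/\eta$. Let $n\to\infty$ and then $\eta\to0$, and use $r_t^2\leq2\mathrm C_Yr_t$. $\hfill\square$

\subsection{Proof of Lemma~\ref{lem:low}}\label{pf:low}

The argument is in the spirit of the classical analysis of median trees \cite[Chapter 20]{DGL}. We work under $\PP_{\mathrm{iid}}$. Given $\varepsilon>0$, there is a rule that agrees with $h^*$ with probability at least $1-\varepsilon$ and is constant on the cells of a finite grid. Let $\{z_j\leq c\}$ be one of the half-spaces that define the grid. A node \emph{straddles} it if the node meets both the half-space and its complement.

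Put $M=\lfloor\ln(n/k)/(4\ln(1/\alpha))\rfloor$. For large $n$, a node of depth at most $M$ holds at least $m(k/n)^{1/4}\geq Kk$ examples. So the nodes of depth $M$ form a partition that $\Lambda_n$ refines.

Only a straddling node can have a straddling child. Given the sample, such a node is split on coordinate $j$ with probability at least $\pi/d$. In that case one child, with at least a fraction $\alpha$ of its examples, no longer straddles. The expected empirical mass of the straddling nodes of depth $M$ is therefore at most $(1-\alpha\pi/d)^M$. By \eqref{eq:vc}, their expected population mass is at most
\[
(1-\alpha\pi/d)^M+c\,2^M\sqrt{d/m}.
\]
This tends to zero, because $M/d\to\infty$ and $2^M\leq n^{1/4}$. The nodes that straddle none of the finitely many half-spaces have total impurity at most $\varepsilon$. Thus $\limsup\E\imp(\Lambda_n)\leq\varepsilon$. $\hfill\square$

\subsection{Proof of Lemma~\ref{lem:generic}}\label{pf:generic}

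We intersect all boxes with the unit cube. The average of a continuous function over a box is continuous in the corners, including at degenerate boxes.

Suppose that $f$ is active in $j$ and that the $j$th side of a box has positive length. Then cutting this side at some fraction $q\in(\alpha,1-\alpha)$ gives two parts on which $f$ has different averages. Otherwise, differentiating in $q$ would show that the average of $f$ over the other sides is constant on the middle part of the $j$th side.

Let $h^*$ select the smallest optimal treatment. For $\eta>0$, let $A_\eta$ be the compact set on which all contrasts have absolute value at least $\eta$. We claim that, for all small $\delta$, the rule $h^*$ is constant on every $\delta$-blind box that meets $A_\eta$. This gives $\omega(\delta)\leq\PP\{\Z\notin A_\eta\}$, and by (i) the right side tends to zero with $\eta$.

If the claim fails, there are $\delta_i\to0$ and $\delta_i$-blind boxes $C_i$ that meet $A_\eta$ and on which $h^*$ is not constant. Along a subsequence they converge to a closed box $C$ containing a point $\mathbf z\in A_\eta$. Some contrast depends on a coordinate $j$ in which $C$ has positive length. Otherwise the contrasts on $C_i$ would converge uniformly to their nonzero values at $\mathbf z$, and $h^*$ would eventually be constant on $C_i$. There are two cases.
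\begin{itemize}
\item One treatment $t$ has strictly the largest average on $C$. By (ii), $\mu_t$ is active in $j$, so some cut at a fraction $q\in(\alpha,1-\alpha)$ has $D_t\neq0$. By continuity, $C_i$ is $\delta_i$-prognostic for large $i$.
\item Two treatments tie for the largest average. Their contrast has average zero on $C$ and is nonzero at $\mathbf z$. It therefore depends on a coordinate in which $C$ has positive length, and by (i) it is active there. Some cut at a fraction $q\in(\alpha,1-\alpha)$ gives it averages of opposite signs on the two parts, and this cut has $\Delta\mu>0$. By continuity, $C_i$ is $\delta_i$-rewarding for large $i$.
\end{itemize}
Both cases contradict blindness, so the model is trap-free.

For genericity, fix a coordinate $j$ and an integer $i$. Consider the functions whose average over the other sides is constant in $z_j$ on some box with $j$th side at least $1/i$. They form a closed set, by compactness. This set has empty interior, because Lipschitz functions are dense and become active in $j$ after adding a small, sufficiently steep sawtooth in $z_j$. The functions that vanish on a set of measure at least $1/i$ also form a closed set, and adding small constants shows that it has empty interior.

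The maps from a tuple to one component or one contrast are continuous and open. The preimages of these countably many sets are thus closed and nowhere dense, and Baire's theorem applies. $\hfill\square$

\subsection{Proof of Lemma~\ref{lem:upper}}\label{pf:upper}

Fix $\tau>0$, a set $J$ of size $r\leq R$, and a positive multiple $v$ of $\tau$. Apply \eqref{eq:bou} to the symmetric class $\{f\in\F_R(J_0\cup J):\|f\|\leq v\}$, with $x=(r+\tau)\ln d$. The class is uniformly bounded and involves at most $d_0+2R$ coordinates, so $\E S=O(\sqrt m)$ by \eqref{eq:vc}. Divide by $m\lambda=\sqrt{2m\ln d}$. Outside an event of probability at most $d^{-r-\tau}$,
\[
\sup_f|Gf|\leq v\sqrt{r+\tau}+O\big((\ln d)^{-1/2}+m^{-1/4}+\lambda\big).
\]
There are at most $d^r$ sets of size $r$, and boundedly many values of $r$ and $v$ are needed. With probability $1-O(d^{-\tau})$ we therefore have $|Gf|\leq(\|f\|+\tau)\sqrt{|J|+\tau}+o(1)$ for all $J$ and $f$. Now take $\tau$ small. $\hfill\square$

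\subsection{Proof of Lemma~\ref{lem:lower}}\label{pf:lower}

Fix $\tau\in(0,1)$. The set of orthonormal pairs in $\F_R(J)$ is totally bounded, so it has a finite $\tau$-net that consists of orthonormal pairs. By relabeling noise coordinates, the size of the net can be bounded independently of $J$ and $n$. In total there are $O(d^R)$ net pairs. By Hoeffding's inequality, with probability $1-O(d^Re^{-cm\lambda})\to1$ they all satisfy
\begin{equation}\label{eq:gram}
|P_m(f_af_{a'})-\I\{a=a'\}|\leq\sqrt\lambda,\qquad a,a'\in\{1,2\}.
\end{equation}

Fix a net pair. Condition on the sample values of $\Z,T,Y$ and of the coordinates in $J$, and suppose that \eqref{eq:gram} holds. For a noise coordinate $j\notin J$, the $m$ sample values of $e_j$ are independent fair signs. Denote their law by $Q_0$. Let $\mathcal E_j$ be the event that $G(e_jf_a)\geq2^{-1/2}-\tau$ for $a=1,2$.

Put $\chi=(1-\tau)(f_1+f_2)/\sqrt2$. Let $Q$ be the law under which the signs are independent and each has mean $\lambda\chi$, evaluated at its example. Under $Q$, the variable $G(e_jf_a)=P_m(e_jf_a)/\lambda$ has mean $(1-\tau)/\sqrt2+o(1)$ and variance $O(1/\ln d)$. Hence $Q(\mathcal E_j)\to1$. The relative entropy is
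\[
\mathrm{KL}(Q\,\|\,Q_0)=\tfrac12m\lambda^2P_m\chi^2+O(m\lambda^4)=\big((1-\tau)^2+o(1)\big)\ln d .
\]
By data processing, $\mathrm{KL}(Q\,\|\,Q_0)\geq Q(\mathcal E_j)\ln(1/Q_0(\mathcal E_j))-\ln2$. So $Q_0(\mathcal E_j)\geq d^{-(1-\tau)}$ for large $n$.

The events $\mathcal E_j$ are conditionally independent, and $I\setminus J$ contains at least $\kappa d/2$ noise coordinates. The probability that none of these events occurs is at most $\exp(-\kappa d^\tau/2)$. This allows a union bound over all net pairs.

Finally, let $(f_1',f_2')$ be within distance $\tau$ of a net pair $(f_1,f_2)$. Then $e_j(f_a'-f_a)\in\F_{4R}(J\cup\{j\})$. With probability tending to one, Lemma~\ref{lem:upper} bounds all the quantities $|G(e_j(f_a'-f_a))|$ by $(\sqrt{R+1}+1)\tau$. Now take $\tau$ small. $\hfill\square$

\subsection{Proof of Lemma~\ref{lem:path}}\label{pf:path}

We drop the prefix $\delta$ from the terms of Definition~\ref{def:blind}. Let $\phi_0\supset\phi_1\supset\cdots$ be the path of the test point, and let $s_i$ be the split performed at $\phi_i$. All counts refer to the depths $0,\dots,M-1$.

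The integer $M$ is chosen in Step~5. The constants $g,U,\Gamma,V,c_0,c_1,L,\eta,N_0,N_1$ below depend on neither $M$ nor $n$. Terms $O(\cdot)$ and $o(\cdot)$ may depend on $M$, but are uniform over nodes and splits. Given $M$, we take $R\geq2^M$ so large that all functions below belong to classes $\F_R$, and then we take $n$ large.

Make the draws for all positions of depth less than $M$ in advance. Let $J_0$ be the set of noise coordinates obtained in single draws. We use two events whose probabilities tend to one.
\begin{itemize}
\item $\Omega_0$ is the event of Lemma~\ref{lem:upper} with the empty set in place of $J_0$ and with error $1$. It depends on the sample only.
\item $\Omega_1$ is the event that Lemma~\ref{lem:upper} holds for $J_0$, and Lemma~\ref{lem:lower} holds for each wide draw, with errors that tend to zero slowly enough.
\end{itemize}

On $\Omega_0$, all sample means below are within $O(\lambda)$ of their expectations. Consider a node of depth less than $M$. The node and the children of its $\alpha$-regular splits have probability at least $\alpha^M/2$, and they hold order $m$ examples of every treatment. Therefore they are nonterminal, $\hat y_t=\bar y_t+O(1/m)$, and $\score(s)=\Delta\mu(s)+O(\lambda)$. Every balanced split is $\alpha$-regular, and so is every split with $q=1/2$. Every $\alpha$-regular split has $\alpha/2\leq q\leq1-\alpha/2$. In particular,
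\begin{equation}\label{eq:shrink}
|\phi_{i+1}|\leq\theta^2|\phi_i|,\qquad\theta=\sqrt{1-\alpha/2}.
\end{equation}

Put $\varpi=(1-\pi)(\kappa/2)^{d_0}$. With probability at least $\varpi$, a draw is wide and contains all relevant coordinates. With probability at least $\varpi$, it is wide and contains none.

\medskip
\noindent\textbf{Step 1: Few splits are strong and few nodes are rewarding.}
Call a split \emph{$x$-strong} if $\max_t|D_t(s)|\geq x$. Fix a sample in $\Omega_0$. Given the tree, $\mu_t(\phi_i)$ is a martingale in $i$, bounded by $\mathrm C_Y$. Its increments have conditional variance $q(1-q)D_t(s_i)^2\geq\alpha D_t(s_i)^2/4$. Hence
\begin{equation}\label{eq:strong}
\E\,\#\{i:s_i\text{ is $x$-strong}\}\leq4K\mathrm C_Y^2/(\alpha x^2).
\end{equation}

At a rewarding node, all relevant coordinates are offered with probability at least $\varpi$. The chosen split then has $\Delta\mu\geq\delta/2$. It is $\delta/2$-strong, because $\Delta\mu(s)\leq\max_t|D_t(s)|$. The expected number of rewarding nodes on the path is thus at most $16K\mathrm C_Y^2/(\varpi\alpha\delta^2)$. By Markov's inequality we can choose $g\geq4$ such that this number exceeds $g$ with probability at most $\varepsilon/3$.

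Let $\mathcal B$ be the event that $\Omega_0$ and $\Omega_1$ hold, that no node on the path is blind, and that at most $g$ are rewarding. Steps 2 to 4 are deterministic statements on $\mathcal B$.

\medskip
\noindent\textbf{Step 2: The score at a prognostic node.}
Let $\phi$ be prognostic with leader $t$. Write $p=p_t$ and $\sigma^2=\mathrm{Var}(Y\mid T=t,\X\in\phi)$. The split in Definition~\ref{def:blind} shows that $\sigma^2\geq\alpha\delta^2/2$. Define
\[
\xi=\frac{p-\I\{T=t\}}{\sqrt{p(1-p)}},\qquad\zeta=\frac{\I\{T=t\}(Y-\mu_t(\phi))}{\sigma\sqrt p},\qquad u=\frac{\xi+\zeta}{\sqrt2}.
\]
These are functions of $(T,Y)$, determined by the relevant part of $\phi$. Given $\X\in\phi$, the functions $\xi$ and $\zeta$ are orthonormal. Also $|u|\leq U$ for a constant $U$. For an $\alpha$-regular split $s$ of $\phi$, put
\[
\psi_s=\frac{\I_{\phi_l}-q\,\I_\phi}{\sqrt{|\phi|\,q(1-q)}} .
\]
Then $\E\psi_s=0$ and $\|\psi_s\|=1$. On a child $\phi'$, the function $\psi_s$ takes a constant value $\psi_s(\phi')$, and
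\begin{equation}\label{eq:haar}
\psi_s(\phi')^2\,|\phi'|=1-|\phi'|/|\phi|.
\end{equation}

Treatment $t$ maximizes the estimated response in $\phi$. So $\score(s)$ is at least the expression \eqref{eq:id}, up to $O(1/m)$. Equality holds, up to $O(1/m)$, if $s$ is not $\delta/4$-strong, because $t$ then leads by at least $\delta/2$ in both children. Next,
\[
\hat q-q=\frac{P_m(\I_{\phi_l}-q\I_\phi)}{P_m\I_\phi},\qquad\hat q_t-q=\frac{P_m[(\I_{\phi_l}-q\I_\phi)\I\{T=t\}]}{P_m[\I_\phi\I\{T=t\}]}.
\]
The functions in the numerators have mean zero. The denominators are $|\phi|+O(\lambda)$ and $p|\phi|+O(\lambda)$. Therefore
\[
\hat q-\hat q_t=\lambda\beta\sqrt{q(1-q)}\;G(\psi_s\xi)+O(\lambda^2),\qquad\beta=\sqrt{\frac{1-p}{p|\phi|}} .
\]
For a split on a relevant coordinate, this gives
\begin{equation}\label{eq:rel}
\score(s)\geq\lambda\beta\sqrt{q(1-q)}\;D_t(s)\,G(\psi_s\xi)+O(\lambda^2),
\end{equation}
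with equality if $s$ is not $\delta/4$-strong.

For a split on a noise coordinate, both children have the population means of $\phi$. In each child $\phi'$ we get $\bar y_t(\phi')-\mu_t(\phi)=\lambda\sigma G(\I_{\phi'}\zeta)/(\sqrt p\,|\phi'|)+O(\lambda^2)$. Subtracting,
\[
\bar y_t(\phi_l)-\bar y_t(\phi_r)=\frac{\lambda\sigma\,G(\psi_s\zeta)}{\sqrt{p|\phi|\,q(1-q)}}+O(\lambda^2).
\]
Since $1/m=o(\lambda^2)$, a noise split has the score
\begin{equation}\label{eq:noise}
\score(s)=\lambda^2\,\frac{\sigma\sqrt{1-p}}{p|\phi|}\,\big[G(\psi_s\xi)\,G(\psi_s\zeta)+o(1)\big].
\end{equation}
The factor in front of the bracket does not depend on $s$.

\medskip
\noindent\textbf{Step 3: The chosen noise splits nearly attain the bound of Lemma~\ref{lem:upper}.}
Let $\mathcal I$ be the set of depths $i$ at which $\phi_i$ is prognostic, the draw is wide, and $s_i$ is a noise split. For $i\in\mathcal I$, let $u_i$ be the function $u$ of $\phi_i$, and put
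\[
w_i=\psi_{s_i}u_i,\qquad\gamma_i=Gw_i .
\]
Apply Lemma~\ref{lem:lower} to $\xi\I_{\phi_i}/\sqrt{|\phi_i|}$ and $\zeta\I_{\phi_i}/\sqrt{|\phi_i|}$, with $J$ the set of noise coordinates restricted by $\phi_i$. The split of the resulting coordinate $j$ at $1/2$ is offered, and it has $\psi_s=e_j\I_{\phi_i}/\sqrt{|\phi_i|}$. Its bracket in \eqref{eq:noise} is at least $1/2-o(1)$. The same is then true for $s_i$. As $(x+y)^2/2\geq2xy$,
\begin{equation}\label{eq:gamma}
|\gamma_i|\geq1-o(1).
\end{equation}

Given $\X\in\phi_i$, the function $\psi_{s_i}$ has mean zero and is independent of $(\Z,T,Y)$. Hence $\|w_i\|=1$, and
\begin{equation}\label{eq:orth}
\langle f,w_i\rangle=0\quad\text{whenever $f$ agrees on $\phi_i$ with a function of $(\Z,T,Y)$.}
\end{equation}
This applies to $f=w_{i'}$ with $i'<i$, so the $w_i$ are orthonormal. Write $f^\perp=f-\sum_{i\in\mathcal I}\langle f,w_i\rangle w_i$. Then
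\begin{equation}\label{eq:dec}
Gf=\sum_{i\in\mathcal I}\langle f,w_i\rangle\gamma_i+Gf^\perp .
\end{equation}

Let $f$ be a linear combination, with coefficients in $[-1,1]$, of at most $M$ functions $\psi_s\xi$ that belong to $\alpha$-regular relevant splits of prognostic nodes on the path. Suppose that $\|f\|\leq1$.

Put $r=|\mathcal I|$, and now let $J$ be the set of noise coordinates that are split on the path after wide draws. Every node that is not prognostic is rewarding, so $|J|\leq r+g$. The functions $\sum_i\sgn(\gamma_i)w_i\pm f^\perp$ lie in $\F_R(J_0\cup J)$ and have squared norm at most $r+1$. By Lemma~\ref{lem:upper},
\[
\sum_{i\in\mathcal I}|\gamma_i|+|Gf^\perp|\leq\sqrt{(r+g)(r+1)}+o(1)\leq r+\frac{g+1}2+o(1).
\]
By \eqref{eq:gamma} the term $r$ cancels. Since $g\geq4$, we obtain
\begin{equation}\label{eq:rest}
|\gamma_i|\leq g\quad(i\in\mathcal I),\qquad|Gf^\perp|\leq g .
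\end{equation}
These bounds do not depend on $M$.

\medskip
\noindent\textbf{Step 4: A run of noise splits is followed by a strong split.}
Let $\phi_\ell$ be prognostic, and let $f=\pm\psi_s\xi$ for an $\alpha$-regular relevant split $s$ of $\phi_\ell$. Then $\|f\|=1$ and $\E|f|\leq\sqrt{|\phi_\ell|}$. By \eqref{eq:orth}, $\langle f,w_i\rangle=0$ for $i\geq\ell$. For $i<\ell$, \eqref{eq:shrink} and \eqref{eq:haar} give
\begin{equation}\label{eq:decay}
|\langle f,w_i\rangle|\leq U\sqrt{|\phi_\ell|/|\phi_{i+1}|}\leq U\theta^{\ell-1-i}.
\end{equation}
With \eqref{eq:dec} and \eqref{eq:rest}, this yields
\begin{equation}\label{eq:Gamma}
|G(\psi_s\xi)|\leq\Gamma:=g+gU/(1-\theta).
\end{equation}

Choose a balanced relevant split $s_\ell^*$ of $\phi_\ell$ with $|D_t(s_\ell^*)|\geq\delta$, and put $v_\ell=\sgn(D_t(s_\ell^*))\,\psi_{s_\ell^*}\xi$. By \eqref{eq:haar}, $|\psi_{s_\ell^*}|\leq(\alpha|\phi_\ell|)^{-1/2}$. The treatment is independent of $\X$, and each $\xi$ has norm one. For prognostic depths $\ell<\ell'$ it follows that
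\[
|\langle v_\ell,v_{\ell'}\rangle|\leq\sqrt{|\phi_{\ell'}|/(\alpha|\phi_\ell|)}\leq\theta^{\ell'-\ell}/\sqrt\alpha .
\]
So every set $A$ of prognostic depths satisfies $\|\sum_{\ell\in A}v_\ell\|^2\leq V|A|$, where $V=2/(\sqrt\alpha(1-\theta))$. By \eqref{eq:rest}, $|\sum_{\ell\in A}Gv_\ell^\perp|\leq g\sqrt{V|A|}$. Put
\[
c_0=\frac{\alpha\delta\sqrt{p_{\min}}}{3\mathrm C_Y},
\]
and call a prognostic depth $\ell$ \emph{exceptional} if $Gv_\ell^\perp<-c_0/4$. Taking for $A$ the set of exceptional depths shows that there are at most $N_0=16g^2V/c_0^2$ of them.

For a noise split $s$ of a prognostic node, the \emph{low child} is the child $\phi'$ with $\psi_s(\phi')\,G(\psi_su)<0$. If $G(\psi_su)=0$ or the node is not prognostic, the low child is the left one. Choose $L\geq1$ with $gU\theta^L/(1-\theta)\leq c_0/4$. Call a depth $\ell\geq L$ \emph{prepared} if
\begin{itemize}
\item at each of the depths $\ell-L,\dots,\ell-1$, the draw is wide and contains no relevant coordinate, and the path enters the low child; and
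\item the draw at depth $\ell$ is wide and contains all relevant coordinates.
\end{itemize}
Put $c_1=\delta c_0\sqrt{\alpha/8}$ and $\eta=\min\{\delta/4,\,c_1/\Gamma\}$. We claim that \emph{if $\ell$ is prepared, prognostic and not exceptional, then $s_\ell$ is $\eta$-strong}.

The nodes $\phi_{\ell-L},\dots,\phi_\ell$ have the same relevant part. So for $\ell-L\leq i<\ell$ we have $i\in\mathcal I$, the function $u_i$ equals the function $u$ of $\phi_\ell$, and
\[
\langle v_\ell,w_i\rangle=\psi_{s_i}(\phi_{i+1})\,\E[v_\ell u].
\]
For $s=s_\ell^*$ we have $\E[\psi_s\xi^2]=\E\psi_s=0$, and
\[
\E[\psi_s\xi\zeta]=-\frac{\sqrt{1-p}}\sigma\,\E[\psi_s\mu_t(\Z)]=-\frac{\sqrt{(1-p)\,q(1-q)\,|\phi_\ell|}}\sigma\,D_t(s).
\]
Since $q(1-q)\geq\alpha/2$, $1-p\geq p_{\min}$ and $\sigma\leq\mathrm C_Y$,
\[
\E[v_\ell u]\leq-\frac{\delta\sqrt{\alpha\,p_{\min}|\phi_\ell|}}{2\mathrm C_Y}.
\]

The path enters low children, so the terms $\langle v_\ell,w_i\rangle\gamma_i$ with $\ell-L\leq i<\ell$ are all positive. By \eqref{eq:haar}, $|\psi_{s_{\ell-1}}(\phi_\ell)|\sqrt{|\phi_\ell|}\geq\sqrt{\alpha/2}$. With \eqref{eq:gamma}, the term with $i=\ell-1$ is therefore at least
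\[
(1-o(1))\,\frac{\alpha\delta\sqrt{p_{\min}}}{\sqrt8\,\mathrm C_Y}\geq c_0 .
\]
By \eqref{eq:rest} and \eqref{eq:decay}, the terms with $i<\ell-L$ have total absolute value at most $c_0/4$. As $\ell$ is not exceptional, \eqref{eq:dec} gives $Gv_\ell\geq c_0/2$.

Now compare the splits offered at $\phi_\ell$. By \eqref{eq:rel}, the split $s_\ell^*$ scores at least $\lambda\beta(c_1-o(1))$. By \eqref{eq:noise}, every noise split scores $O(\lambda^2)$. By the equality case of \eqref{eq:rel} and by \eqref{eq:Gamma}, a relevant split that is not $\eta$-strong scores at most $\lambda\beta(\eta\Gamma/2+o(1))\leq\lambda\beta(c_1/2+o(1))$. The best split is thus $\eta$-strong, as claimed.

\medskip
\noindent\textbf{Step 5: Counting.}
Fix a sample in $\Omega_0$. By \eqref{eq:strong} we can choose $N_1$ such that the path has more than $N_1$ $\eta$-strong splits with probability at most $\varepsilon/3$. On $\mathcal B$, each prepared depth is rewarding, is exceptional, or carries an $\eta$-strong split. So on $\mathcal B$, outside an event of probability at most $\varepsilon/3$, there are at most $g+N_0+N_1$ prepared depths.

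Take $M=H(L+1)$, and divide the depths into $H$ consecutive blocks of length $L+1$. Reveal the draws along the path and the moves of the test point one at a time, conditioning on the sample but not on $\Omega_1$ or $\mathcal B$. Each new draw is independent of the past. The test point enters either child with conditional probability at least $\alpha/2$. So, given the earlier blocks, a block ends in a prepared depth with probability at least $\varpi^{L+1}(\alpha/2)^L$.

The number of prepared depths therefore dominates a binomial variable with $H$ trials and this success probability. None of $g,N_0,N_1,L$ depends on $H$. Choose $H$ so that the binomial variable exceeds $g+N_0+N_1$ with probability at least $1-\varepsilon/3$. Then $\PP(\mathcal B)\leq2\varepsilon/3$. By Step~1, the probability that no node on the path is blind is at most $\PP(\mathcal B)+\varepsilon/3+o(1)\leq\varepsilon+o(1)$. $\hfill\square$

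\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Part (a) follows from Lemmas~\ref{lem:forest} and~\ref{lem:low}.

For part (b), every subsequence has a further subsequence along which $d$ is bounded or tends to infinity. Part (a) covers the first case. So assume $d\to\infty$, and work under $\PP_{\mathrm{iid}}$. Take the optimal rule of Definition~\ref{def:trap}, fix $\delta,\varepsilon>0$, and let $M$ be given by Lemma~\ref{lem:path}.

Stop every branch of the tree at its first $\delta$-blind node or at depth $M$, whichever comes first. The resulting partition is refined by $\Lambda_n$. Its cells that are not blind have expected total probability at most $\varepsilon+o(1)$.

Write the blind cells as $\{\Z\in C_i,\W\in C_i'\}$. For each $\mathbf w$, the boxes $C_i$ with $\mathbf w\in C_i'$ are disjoint. By independence, the total impurity of the blind cells is
\[
\sum_i\PP\{\W\in C_i'\}\imp(C_i)=\int\sum_{i:\,\mathbf w\in C_i'}\imp(C_i)\,\mathrm d\mathbf w\leq\omega(\delta).
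\]
Hence $\limsup\E\imp(\Lambda_n)\leq\varepsilon+\omega(\delta)$. Let $\varepsilon,\delta\to0$, and apply \eqref{eq:iid} and Lemma~\ref{lem:forest}. The condition $\pi>0$ was used only in Lemma~\ref{lem:low}, which proves the last statement. $\hfill\square$

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{pf:sharp}

\noindent\textbf{Part (a).}
We couple the path with one that treats all coordinates alike, an idea taken from \cite{TKB}. Work under $\PP_{\mathrm{iid}}$, and condition on the noise features of the sample. With $\bar M$ as in \eqref{eq:depth}, at most $(2d(m+1))^{\bar M}$ sets of examples can be cut out by at most $\bar M$ noise splits.

Fix such a set with $N\geq\alpha k$ elements. Its pairs $(Z,T)$ are independent copies of $(Z,T)$. Fix a small $\tau>0$. Apply Hoeffding's inequality on a finite grid of endpoints, and use monotonicity between grid points. With probability $1-O(e^{-cN})$, the means over the set of
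\[
\I\{Z\in C\},\qquad\I\{Z\in C,T=2\},\qquad Z\,\I\{Z\in C,T=2\}
\]
are within $\tau$ of their expectations for all intervals $C\subset[0,1]$. An interval that holds at least $\alpha N$ of the examples then has length at least $\alpha-\tau$, so $\mu_2(C)\leq-\alpha/4+\tau/2$. If $\tau$ is small enough, the sample mean response of treatment 2 in $C$ is at most $-\alpha/8$. Since $\bar M\ln(dm)=o(k)$, this holds for all the sets at once with probability tending to one.

On this event, consider a nonterminal node above which $Z$ has not been split. In the node and in the children of its $\alpha$-regular splits, $\hat y_2$ is a convex combination of sample means of the above kind. So $\hat y_2\leq-\alpha/8<-\alpha/16\leq\hat y_1$, and all maxima in the score are attained by treatment 1.

Grow a second tree with the same randomization, replacing $\max_t\hat y_t$ by $\hat y_1$ throughout. It depends on the examples only through $(\X,T,Y\I\{T=1\})$. The law of this triple is invariant under permutations of the $d$ coordinates. Hence the path of the test point in the second tree splits on $Z$ with probability at most $\bar M/d\to0$. When it does not, and the above event holds, the two paths agree, and the leaf $\phi$ satisfies $\mu_1(\phi)-\mu_2(\phi)=1/2-\alpha/4$.

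By \eqref{eq:iid} and \eqref{eq:err}, it follows that $\mu_n(\X,1)-\mu_n(\X,2)\to1/2-\alpha/4$ in $L^1$. Thus $\PP\{h_n(\X)=1\}\to1$, although treatment 2 is strictly better on $\{Z>1-\alpha/4\}$.

\medskip
\noindent\textbf{Part (b).}
We use a standard second moment argument. Choose $\nu\in(0,1)$ with $\ln d\geq\nu^2n$ for infinitely many $n$. Take two equally likely treatments, $Z\sim\mathrm U[0,1]$, $Y\in\{-1,1\}$ and $\mu_1(z)=-\mu_2(z)=\nu(2z-1)$. This model is trap-free by Lemma~\ref{lem:generic}, and its optimal expected response is $\nu/2$.

Let $\E_j$ refer to the case $Z=X_j$, and let $\E_0$ refer to the case in which $Y$ is an independent fair sign. The likelihood ratio $\mathcal L_j$ of the training data satisfies $\E_0\mathcal L_j^2=(1+\nu^2/3)^n$.

Encode the output of any algorithm as a function $\tilde h$, equal to $1$ where treatment 1 is chosen and to $-1$ elsewhere. Put $a_j=\int\tilde h(\mathbf x)(2x_j-1)\,\mathrm d\mathbf x$. When $Z=X_j$, the expected response of the rule is $\nu a_j$. Bessel's inequality gives $\sum_ja_j^2\leq1/3$. By the Cauchy--Schwarz inequality,
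\[
\frac1d\sum_j\E_ja_j=\frac1d\sum_j\E_0[\mathcal L_ja_j]\leq\sqrt{\frac{(1+\nu^2/3)^n}{3d}},
\]
which tends to zero along the chosen subsequence. For some $j=j_n$, the expected loss in response along this subsequence is therefore at least $\nu/2-o(1)$. By Jensen's inequality, the algorithm is not $L^2$ consistent. $\hfill\square$

\end{document}
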